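# Contextual MNL pricing without the exponential constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who prices up to $K$ products per period for $T$ customers with adversarial $d$-dimensional features. Choices follow a multinomial logit (MNL) model with unknown, feature-dependent price sensitivities. The known regret bound for this problem contains a constant that is exponential in the norm $W$ of the parameter. We remove this constant and identify what replaces it. Our policy has regret $\tilde O\big(\sqrt{d\sum_t\Gamma_t}+d^2\big)$, where $\Gamma_t$ is essentially the noise scale of customer $t$ times the lead of her best option over her second best. When the sensitivities within a period are comparable, both terms are necessary up to logarithmic factors, and the first is necessary around every MNL model. Reaching it can require deep discounts on products that the optimal prices would almost never sell, so local price shocks are not enough. When sensitivities are only assumed to exceed $L$, the minimax regret is $\tilde\Theta(\sqrt{WdT}/L)$ beyond a polynomial horizon.

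## 1. Introduction

Regret guarantees for pricing under a logit demand deteriorate exponentially as customers become more predictable. Yet perfectly predictable customers are the easiest ones to price. This paper determines how the cost of learning actually depends on the non-linearity of the demand, and which price experiments attain that cost.

**Problem formulation.** We use the model of Goyal and Perivier (2021). In each period a customer arrives with a consideration set, described by adversarial feature vectors $x_{t,j}\in\mathbb R^d$. At price $p$, her mean utility for product $j$ is $x_{t,j}^\top\theta^*-p\,x_{t,j}^\top\alpha^*$. The seller knows neither $\theta^*$ nor $\alpha^*$ and observes only the purchase.

**Literature review.** Javanmard et al. (2020) obtain $\tilde O(\sqrt T)$ regret for i.i.d. features. For adversarial features, Goyal and Perivier (2021) combine an online Newton method with random price shocks and obtain $O(d\sqrt T\log T)$. Their constant contains a factor $\kappa_1^{-2}$, where $\kappa_1$ is the smallest curvature of the demand and can be below $e^{-W}$. They stress that their algorithm avoids $\kappa_1$ while their bound does not.

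For a single product, Xu and Wang (2024) obtain the rate $\sqrt{dT}$ up to logarithms, treating the curvature as a constant. The dependence on the noise level was raised as an open question by Xu and Wang (2021) in the case of known noise. Joint assortment and pricing is studied by Erginbas et al. (2025), who obtain $\tilde O(d\sqrt{KT}/L)$ for stochastic features, and by Zhang et al. (2026). With no noise at all, the regret is polylogarithmic in $T$ (Cohen et al. 2020), and in fact $O(d\log\log T+d\log d)$ (Liu et al. 2021).

When prices are fixed, the curvature has been removed from the leading term of the regret, for logistic bandits (Faury et al. 2020, Abeille et al. 2021) and for MNL bandits (Goyal and Perivier 2021, Lee and Oh 2024). An exponential constant remains in a second term. It cannot in general be replaced by a polynomial in $d$ (Dong et al. 2019). We show that a seller who controls prices escapes it in every term.

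### 1.1. Our contributions

Let $\bar\sigma_t$ be the largest inverse price sensitivity in period $t$, which is the noise scale in units of money. Let $R_t$ be the optimal revenue, and let $\Delta_t$ be the gap between the customer's two highest valuations, counting the no-purchase option. Define
$$\Gamma_t=\bar\sigma_t\min\{R_t,\ \Delta_t+\bar\sigma_t\}.\tag{1}$$

**Upper bound.** We give a policy with regret $\tilde O\big(\sqrt{d\sum_t\Gamma_t}+P\chi^3d^2\big)$, where $P$ bounds the optimal prices and $\chi$ bounds the ratio of two sensitivities within one period (Theorem 1). Both $W$ and $K$ enter only through logarithms. The policy is not told the noise scales, which may vary arbitrarily across customers. With revenues of order one and a common noise scale $\sigma\le1$, the first term behaves as follows.

| Consideration sets | Order of the first term |
|---|---|
| One product is far ahead of every other option | $\sqrt{\sigma dT}$ |
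| The runner-up is behind by $\Delta\ge\sigma$ | $\sqrt{\sigma\Delta\, dT}$ |
| Two products are nearly tied | $\sigma\sqrt{dT}$ |

**Lower bounds.** The first term is necessary around every MNL model, up to logarithms and a factor $\chi$. Policies that stay near the optimal prices can be worse by a factor of about $\sqrt{R/\Delta}$ (Theorem 2). The additive term $d^2$ is also necessary (Theorem 3). Under the assumptions of Goyal and Perivier (2021), these results give the minimax rate $\tilde\Theta(\sqrt{WdT}/L)$ (Corollary 1).

**Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x_+=\max(x,0)$. For probability vectors, $H^2(q,q')=\sum_j(\sqrt{q_j}-\sqrt{q'_j})^2$, while TV and KL denote the total variation distance and the Kullback–Leibler divergence.

## 2. Multi-product dynamic pricing

### 2.1. Model setting and preliminaries

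A *one-period model* consists of at most $K$ products with utilities $u_j(p)=a_j-\beta_jp$, where $\beta_j>0$. At nonnegative prices $\mathbf p$, the choice probabilities and the expected revenue are
$$q_0(\mathbf p)=\frac1{1+\sum_ie^{u_i(p_i)}},\qquad q_j(\mathbf p)=q_0(\mathbf p)\,e^{u_j(p_j)},\qquad r(\mathbf p)=\sum_jp_jq_j(\mathbf p).$$
Let $\sigma_j=1/\beta_j$, with maximum $\bar\sigma$ and minimum $\underline\sigma$. Let $R=\max_{\mathbf p}r(\mathbf p)$. The optimal prices are $p_j^*=R+\sigma_j$ (Lemma 1).

The *valuation* of product $j$ is $v_j=(a_j)_+\sigma_j$, and $v_0=0$. The *lead* $\Delta$ is the largest of $v_0,v_1,\dots$ minus the second largest. Then $\Gamma$ is defined by (1).

In period $t$, the model is $a_{t,j}=x_{t,j}^\top\theta^*$ and $\beta_{t,j}=x_{t,j}^\top\alpha^*$. The features may depend on the past and on $\gamma^*=(\theta^*,\alpha^*)$. The seller sees them, posts $\mathbf p_t$, and observes the choice $y_t$. The regret is
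$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R_t-r_t(\mathbf p_t)\big).$$

**Assumption 1.** $\|x_{t,j}\|_2\le1$ and $\|\gamma^*\|_2\le W$, where $W\ge1$.

**Assumption 2.** In every period, the sensitivities are positive, the optimal prices are at most $P$, and $\bar\sigma_t\le\chi\,\underline\sigma_t$.

The seller knows $T,K,W,P,\chi$. These assumptions give $1/W\le\sigma_{t,j}\le P$, so we may take $\chi\le WP$. If the sensitivity depends on the customer only, then $\chi=1$. The usual condition $\beta_{t,j}\ge L$ implies Assumption 2 with $P=(W+2+\log K)/L$ and $\chi=W/L$, by Lemma 1(c). We set
$$\Lambda=\log\big(100\,dKTW(1+P)\big)\ge5 .$$

We allow the price $+\infty$, which withdraws a product. This is only a convenience. At the finite price $2P(1+\Lambda)$ every utility is below $-2\Lambda$, and using that price instead adds $O(P)$ to the regret.

### 2.2. Dynamic pricing policy

**Estimation.** Let $z_{t,j}(p)=(x_{t,j},-p\,x_{t,j})$, so that the utility under a parameter $\gamma$ is $z_{t,j}(p)^\top\gamma$. Let $\mathcal L_t$ be the negative log-likelihood of periods $1,\dots,t-1$, which is convex. Define
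$$\Omega_t=\Big\{\gamma=(\theta,\alpha):\ \|\gamma\|_2\le2W,\ \ x_{s,j}^\top\alpha\ge\tfrac1{2P}\ \text{ and }\ x_{s,j}^\top\theta\le4P\,x_{s,j}^\top\alpha\ \text{ for all } s\le t \text{ and all } j\Big\}.$$
Our estimator $\gamma_t$ is the mean of the log-concave density $\pi_t\propto e^{-\mathcal L_t/2}\mathbf 1_{\Omega_t}$. We also use a confidence set and its width, which is a seminorm:
$$\mathcal C_t=\Big\{\gamma\in\Omega_t:\mathcal L_t(\gamma)\le\min_{\Omega_t}\mathcal L_t+20d\Lambda\Big\},\qquad w_t(z)=\max_{\gamma,\gamma'\in\mathcal C_t}z^\top(\gamma-\gamma').$$
We drop the index $t$ when possible. Hats denote quantities computed under $\gamma_t$. For a set $A$ of products, $R_A$ and $\hat R_A$ are the true and estimated optimal revenues when only $A$ is offered.

**Uncertain products.** For a small enough absolute constant $c_0$, let
$$\delta=c_0/\chi,\qquad\delta_2=\delta/(10\Lambda),\qquad\delta_1=\delta_2/(20\Lambda).$$
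The *test interval* of product $j$ is $[\hat v_j,\hat v_j+\hat\sigma_j]$. For $k=1,2$, let $D_k$ be the set of products whose test interval contains a price $p$ with $w(z_j(p))\ge\delta_k$. Let $\tau^k_j$ be the smallest such price. Note that $D_2\subseteq D_1$.

Let $G$ be the set of products outside $D_2$, and let
$$N=\{j\in G:\hat u_j(\hat R_G)\ge-3\Lambda\},\qquad\hat R=\hat R_N,\qquad\hat\sigma=\max_{j\in G}\hat\sigma_j .$$

**Price vectors.** We use four price vectors. Products that are not mentioned are withdrawn, and the $s_j$ are independent and uniform on $\{0,1\}$.

- The *myopic* vector $\hat{\mathbf p}$ has $\hat p_j=\hat R+\hat\sigma_j$ for $j\in N$. We write $\hat q_j=\hat q_j(\hat{\mathbf p})$.
- The *augmented* vector $\mathbf p^+$ agrees with $\hat{\mathbf p}$ on $N$ and also offers each $j\in D_2$ at price $\tau_j^2$.
- The *shock* offers each $j\in N$ at price $\hat p_j+s_j\hat\sigma_j$.
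- The *duel* involves the product $j_1\in N$ with the largest $\hat q_j$ and the product $j_2\in G\setminus\{j_1\}$ with the largest $\hat v_j$. If $j_2$ exists and $\hat a_{j_1},\hat a_{j_2}\ge\Lambda$, it offers $j_1$ at price $\hat v_{j_1}-(\Lambda-s_{j_1})\hat\sigma_{j_1}$ and $j_2$ at price $\hat v_{j_2}-\Lambda\hat\sigma_{j_2}$. Otherwise it offers $j_1$ alone at price $\hat v_{j_1}+s_{j_1}\hat\sigma_{j_1}$.

Let $\hat v'=\hat v_{j_2}$, or $\hat v'=0$ if $j_2$ does not exist. The estimated cost of a shock or a duel is
$$\hat g=\min\{\hat R,\ (\hat R-\hat v')_++\Lambda\hat\sigma\}.$$
If $N$ is empty, we set $\hat R=\hat\sigma=\hat g=0$.

> **Algorithm 1.** In each period $t$:
>
> 1. Compute $\gamma_t$, $D_1$ and $D_2$.
> 2. *Test period.* If $\sum_{j\in D_1}e^{\hat u_j(\tau_j^1)}\ge1/4$, take a minimal subset of $D_1$ whose sum is at least $1/4$ and offer it at the prices $\tau^1_j$. Set $\hat\Gamma_t=0$.
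> 3. *Regular period.* Otherwise set
> $$\hat\Gamma_t=\hat\sigma\hat g,\qquad\lambda_t=\max\Big\{8P,\ \sqrt{\textstyle\sum_{s\le t}\hat\Gamma_s/(d\Lambda)}\Big\},\qquad\nu_t=\hat\sigma/\lambda_t\le\tfrac14 .$$
> Post the shock with probability $\nu_t$, the duel with probability $\nu_t$, the vector $\mathbf p^+$ with probability $1/4$, and $\hat{\mathbf p}$ otherwise.

**Running time.** A period requires the mean of a log-concave density, convex programs for the widths, and one-dimensional searches. Each can be approximated in polynomial time (see Lovász and Vempala 2007 for the first). We analyze the policy with exact computations. Unlike an online Newton method, it stores the history.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\Lambda\sqrt{d\ \mathbb E\sum_{t=1}^T\Gamma_t}\ +\ CP\chi^3d^2\Lambda^6 .$$

### 2.3. High level ideas and sketch of the proof

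MNL data reveal the utility difference between two options at a rate proportional to the product of their true choice probabilities. We keep these probabilities as weights rather than bounding them below by $\kappa_1$. The weighted errors of $\gamma_t$ then sum to $\tilde O(d)$, and the weighted widths sum to $\tilde O(d^2)$.

The seller uses prices to make the relevant weights large. An uncertain product that looks attractive is tested where its estimated utility is near zero. An uncertain product that looks unattractive is added to the menu at a low price. Either it rarely sells and costs little, or it sells and is learned.

What remains is the error in the sensitivities, which myopic prices do not reveal. Local shocks measure it poorly when one product takes almost all the sales, because the information then comes only from customers who leave, and each of them costs $R$. A duel discounts the runner-up until the two products split the market. Each informative observation then costs about $\Delta+\bar\sigma$. Balancing this cost against the loss from estimation gives (1).

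Several tools come from earlier work:

- the Hellinger analysis of tempered posteriors (Zhang 2006);
- likelihood-based confidence sets (Lee et al. 2024);
- querying at the centroid of a log-concave density (Paes Leme et al. 2022);
- the elliptical potential argument (Abbasi-Yadkori et al. 2011), with uncertainty weights as in He et al. (2022);
- adaptive localization before a local analysis (Faury et al. 2022).

## 3. Matching lower bounds

### 3.1. The first term

**Theorem 2.** *Fix any one-period model with $\bar\sigma\le\chi\underline\sigma$. Suppose that $d\ge4$ and*
$$W\ge4\max_j\max\{|a_j|,\beta_j,\beta_jp_j^*\},\qquad P\ge4(R+\bar\sigma),\qquad T\ge64\,d^3\Lambda\max\{R/\bar\sigma,\ \bar\sigma/R\}.$$
*Then there is a finite family of instances satisfying Assumptions 1 and 2, with a common fixed sequence of features, that has the following properties.*

1. *In every period, the sensitivities lie in $[\beta_j/2,\beta_j]$, the valuations are within $\bar\sigma$ of $v_j$, and $\Gamma_t\le C\Gamma$.*
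2. *Every policy has regret at least $c\sqrt{dT\,\Gamma}\,/(\chi\Lambda^{3/2})$ on some instance of the family.*
3. *Suppose $\Delta\ge4\Lambda\bar\sigma$. Consider a policy that never posts a price below $R-\Delta/2$, except possibly on the product with the highest valuation. It has regret at least $c\sqrt{dT\,\bar\sigma R}\,/(\chi\Lambda^{3/2})$ on some instance of the family.*

When the condition on $T$ fails, $\sqrt{dT\Gamma}\le8Pd^2\sqrt\Lambda$, and the first term of Theorem 1 is absorbed by the second. Since all optimal prices exceed $R$, part 3 covers every policy that stays within $\Delta/2$ of them.

**Corollary 1.** *Let $d\ge4$, $W\ge16$, $L\le W/8$ and $P=(W+2+\log K)/L$. Consider all instances satisfying Assumption 1 and $\beta_{t,j}\ge L$. For $T\ge64d^3W\Lambda$, their minimax regret $\mathrm{Reg}^*(T)$ satisfies*
$$\frac{c}{\Lambda^{3/2}}\,\frac{\sqrt{WdT}}{L}\ \le\ \mathrm{Reg}^*(T)\ \le\ C\Lambda\,\frac{\sqrt{WdT}}{L}+C\Big(\frac WL\Big)^4d^2\Lambda^7 .$$

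### 3.2. The second term

A seller who knows that there is no noise pays $\tilde O(d)$. The next result shows that adapting to unknown noise costs $\tilde\Omega(d^2)$, even if the first term is inflated by a factor $d$.

**Theorem 3.** *Let $d$ be large enough, and let $K=\chi=1$, $P=3$, $T=d^8$ and $W=T^3$. Suppose that a policy satisfies*
$$\mathrm{Reg}(T)\le d\,\sqrt{d\ \mathbb E\textstyle\sum_t\Gamma_t}+B$$
*on every instance with adaptively chosen features that satisfies Assumptions 1 and 2. Then $B\ge c\,d^2/\log^3d$.*

### 3.3. High level ideas and sketch of the proofs

Theorem 2 builds on the uninformative prices of Broder and Rusmevichientong (2012), used in about $d/2$ independent segments as in Xu and Wang (2024). The new difficulty is to control the information of *every* price vector, including distant ones. We perturb the model so that its choice probabilities move geometrically towards the optimal market shares. The information of a price vector is then governed by the Hellinger distance from its shares to the optimal ones. Each unit of squared distance costs about $\Delta+\bar\sigma$ in revenue.

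In Theorem 3, the parameter determines one hidden type of customer who would pay much more than the others. The adversary presents types that would play this role under a fresh draw from the seller's posterior. The seller must lose a sale to rule out each of them, and each lost sale reveals only $\tilde O(1/d)$ nats about a $d$-dimensional vector. Additive terms in variance-dependent bandit bounds are studied by Jia et al. (2024) through different constructions.

## 4. Conclusion

The exponential constant in contextual MNL pricing can be removed entirely. The cost of learning decreases as customers become more predictable, and it decreases further when the best product has a close substitute. Our bounds leave logarithmic gaps, and we do not determine the optimal dependence on $\chi$. Theorem 3 relies on adaptive features, so a smaller additive term may be possible when the features are fixed in advance.

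## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Abeille, Faury, Calauzènes (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.
- Broder, Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
- Cohen, Lobel, Paes Leme (2020). Feature-based dynamic pricing. *Management Science*.
- Dong, Ma, Van Roy (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Erginbas, Courtade, Ramchandran (2025). Online assortment and price optimization under contextual choice models. arXiv:2503.11819.
- Faury, Abeille, Calauzènes, Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Faury, Abeille, Jun, Calauzènes (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.
- Fradelizi (1997). Sections of convex bodies through their centroid. *Archiv der Mathematik*.
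- Goyal, Perivier (2021). Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Javanmard, Nazerzadeh, Shao (2020). Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. arXiv:1901.01030.
- Jia, Qian, Rakhlin, Wei (2024). How does variance shape the regret in contextual bandits? *NeurIPS*.
- Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
- Lee, Oh (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.
- Lee, Yun, Jun (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.
- Li, Huh (2011). Pricing multiple products with the multinomial logit and nested logit models. *M&SOM*.
- Liu, Paes Leme, Schneider (2021). Optimal contextual pricing and extensions. *SODA*.
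- Lovász, Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Paes Leme, Podimata, Schneider (2022). Corruption-robust contextual search through density updates. *COLT*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xu, Wang (2021). Logarithmic regret in feature-based dynamic pricing. arXiv:2102.10221.
- Xu, Wang (2024). Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
- Zhang (2006). From ε-entropy to KL-entropy. *Annals of Statistics*.
- Zhang, Han, Shan, Blanchet, Zhou (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

## Appendix A. Properties of the MNL revenue

For a one-period model, define
$$\psi_j(\rho)=\sigma_je^{u_j(\rho)-1},\qquad F(\rho)=\rho-\sum_j\psi_j(\rho),\qquad h(x)=e^x-1-x .$$
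The characterization of the optimal prices below is classical (Li and Huh 2011, Javanmard et al. 2020).

**Lemma 1.** *The optimal revenue $R$ is the unique root of $F$, and $p_j^*=R+\sigma_j$. With $q^*=q(\mathbf p^*)$, the following hold.*

(a) $R-r(\mathbf p)=\sum_jq_j(\mathbf p)\,\sigma_j\,h\big(\beta_j(p_j-p_j^*)\big)$, *where a withdrawn product contributes* $q_0(\mathbf p)\psi_j(R)$.

(b) $q_0^*R=\sum_jq_j^*\sigma_j$. *Hence* $1/q_0^*\le1+R/\underline\sigma$ *and* $1-q_0^*\ge R/(R+\bar\sigma)$.

(c) $R\le\max_jv_j+\bar\sigma(1+\log K)$. *Also* $v_j\le2R$ *and* $v_j\le R+\bar\sigma\big(1+\log(1+R/\underline\sigma)\big)$.

(d) $F'(\rho')\ge e^{-|\rho'-\rho|/\underline\sigma}F'(\rho)$, *and* $|F(\rho')-F(\rho)|\ge\frac12F'(\rho)\min\{|\rho'-\rho|,\underline\sigma\}$.

(e) $R-r(\mathbf p)\ge\underline\sigma\Big[H^2(q(\mathbf p),q^*)+\big(\sqrt{q_0(\mathbf p)/q_0^*}-1\big)^2\Big]$.

*Proof.* For every $\rho$,
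$$r(\mathbf p)-\rho=q_0(\mathbf p)\Big(\sum_j(p_j-\rho)e^{u_j(p_j)}-\rho\Big).\tag{2}$$
Take for $\rho$ the root of the increasing function $F$, and replace the last $\rho$ in (2) by $\sum_j\psi_j(\rho)$. This gives the identity (a) with $\rho$ in place of $R$. Since $h\ge0$ vanishes only at $0$, we get $R=\rho$ and $p_j^*=R+\sigma_j$. Multiplying $F(R)=0$ by $q_0^*$ gives (b).

For (c), let $\rho=\max_jv_j+\bar\sigma(1+\log K)$. Then $\psi_j(\rho)\le\bar\sigma/K$, so $F(\rho)\ge0$. Next, $\psi_j(R)\le R$ gives $a_j\le\beta_jR+1+\log(\beta_jR)$, which implies both bounds on $v_j$.

The first part of (d) follows from $F'(\rho)=1+\sum_je^{u_j(\rho)-1}$. The second follows by integration.

For (e), let $y=q_0/q_0^*$, so that $\beta_j(p_j-p_j^*)=\log(yq_j^*/q_j)$. Replacing each $\sigma_j$ in (a) by $\underline\sigma$ and summing gives
$$R-r(\mathbf p)\ge\underline\sigma\,\big[\mathrm{KL}(q\|q^*)+y-1-\log y\big].$$
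We conclude with $\mathrm{KL}\ge H^2$ and $\log y\le2(\sqrt y-1)$. ∎

## Appendix B. Upper bound technical proofs

### B.1. Proof of Theorem 1

Since $\gamma_t\in\Omega_t$, we always have $1/(2W)\le\hat\sigma_j\le2P$ and $\hat v_j\le4P$. Lemma 1(b,c) then gives
$$\hat R\le6PK,\qquad 1/\hat q_0\le e^\Lambda.\tag{3}$$
All finite posted prices are at most $10PK$, so the corresponding vectors $z$ have norm at most $e^\Lambda$.

For a price vector $\mathbf p$ in period $t$, let $z_j=z_{t,j}(p_j)$, $z_0=0$, $z_{ij}=z_i-z_j$ and $q_j=q_j(\mathbf p)$. With sums over the offered products and option $0$, define
$$V(\mathbf p)=\mathrm{TV}\big(q(\mathbf p),\hat q(\mathbf p)\big)^2,$$
$$I(\mathbf p)=\sum_{i,j}q_iq_j\min\big\{1,(z_{ij}^\top(\gamma_t-\gamma^*))^2\big\},\qquad J(\mathbf p)=\sum_{i,j}q_iq_j\min\big\{1,w_t(z_{ij})^2\big\}.$$
Let $\mathbb E_t$ be the expectation given the past and the features of period $t$. Let $V_t,I_t,J_t$ be the $\mathbb E_t$-expectations of these three quantities at $\mathbf p_t$.

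**Lemma 2 (estimation).** *There is an event $\mathcal A$ of probability at least $1-2/T$ on which $\gamma^*,\gamma_t\in\mathcal C_t$ for all $t$, and*
$$\sum_t(V_t+I_t)\le Cd\Lambda,\qquad\sum_tJ_t\le Cd^2\Lambda^2 .$$

The next three lemmas hold in every regular period on $\mathcal A$. They involve the relative errors in the sensitivities and the true weight of the uncertain products:
$$\varepsilon_j=\beta_j\hat\sigma_j-1,\qquad Q=\sum_{j\in N}\hat q_j\varepsilon_j^2,\qquad\xi=\min\Big\{1,\ \hat q_0\sum_{j\in D_2}e^{a_j}\Big\}.$$

**Lemma 3 (myopic prices).** *We have $|R_N-\hat R|\le\min\{\underline\sigma,\hat R/2\}$ and*
$$R_N-r(\hat{\mathbf p})\le C\hat\sigma Q+C\chi P\,I(\hat{\mathbf p}).$$

**Lemma 4 (omitted products).** *We have*
$$R-R_N\le C\chi P\xi+CP/T,\qquad r(\hat{\mathbf p})-r(\mathbf p^+)\le CP\xi,\qquad\xi\le C(V_t+J_t/\delta_2^2).$$

**Lemma 5 (experiments).** *Every realization $\mathbf p$ of the shock or the duel satisfies $R_N-r(\mathbf p)\le C\hat g$. Moreover,*
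$$\nu_tQ\le CI_t,\qquad\hat\Gamma_t\le C\Lambda\Gamma_t+4P^2\xi .$$

*Proof of Theorem 1.* Work on $\mathcal A$.

In a test period, each term of the sum in step 2 is at most $1$. The minimal subset therefore has estimated weight in $[1/4,5/4]$, and the estimated no-purchase probability lies in $[4/9,4/5]$. Either $V_t\ge0.01$, or the true probability satisfies $q_0(1-q_0)\ge0.09$. In the second case, the pairs $(0,j)$ give $J_t\ge0.09\,\delta_1^2$. By Lemma 2, there are at most $Cd^2\Lambda^2/\delta_1^2\le C\chi^2d^2\Lambda^6$ test periods, and each costs at most $P$.

In a regular period, we have $I(\hat{\mathbf p})\le4I_t$ and $\hat\sigma Q=\lambda_t\nu_tQ\le C\lambda_tI_t$. We also have $\nu_t\hat g=\hat\Gamma_t/\lambda_t$. Lemmas 3–5 thus give
$$R_t-\mathbb E_tr_t(\mathbf p_t)\le C\Big[\frac{\hat\Gamma_t}{\lambda_t}+\lambda_tI_t+\chi P(I_t+\xi_t)+\frac PT\Big].$$

Let $\Sigma=\sum_t\hat\Gamma_t$. The definition of $\lambda_t$ gives $\sum_t\hat\Gamma_t/\lambda_t\le2\sqrt{d\Lambda\Sigma}$. Lemma 2 gives $\sum_t\lambda_tI_t\le C(Pd\Lambda+\sqrt{d\Lambda\Sigma})$. Lemmas 2 and 4 give $\sum_t\xi_t\le C\chi^2d^2\Lambda^4$, and Lemma 5 then gives
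$$\Sigma\le C\Lambda\sum_t\Gamma_t+CP^2\chi^2d^2\Lambda^4 .$$
Therefore, on $\mathcal A$,
$$\sum_t\big(R_t-\mathbb E_tr_t(\mathbf p_t)\big)\le C\Lambda\sqrt{d\sum_t\Gamma_t}+CP\chi^3d^2\Lambda^6 .$$
Outside $\mathcal A$ the sum is at most $PT$. We take expectations and apply Jensen's inequality. ∎

### B.2. Proof of Lemma 2

We use two facts about a log-concave density $\pi$ on $\mathbb R^n$ with mean $m$.

- Every closed halfspace containing $m$ has mass at least $1/e$ (Grünbaum's inequality; Lovász and Vempala 2007, Lemma 5.12).
- $\pi(m)\ge e^{-n}\max\pi$ (Fradelizi 1997).

The second fact gives $\mathcal L_t(\gamma_t)\le\min_{\Omega_t}\mathcal L_t+4d$, so $\gamma_t\in\mathcal C_t$.

Let $q^\gamma$ denote the choice probabilities under $\gamma$, and set
$$H_t(\gamma)=\mathbb E_tH^2\big(q(\mathbf p_t),q^\gamma(\mathbf p_t)\big),\qquad Y_t(\gamma)=\big(q^\gamma_{y_t}(\mathbf p_t)/q_{y_t}(\mathbf p_t)\big)^{1/2}.$$
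Then $\mathbb E_tY_t(\gamma)=1-H_t(\gamma)/2$.

Let $\eta=e^{-3\Lambda}$. Each log-probability is $2e^\Lambda$-Lipschitz in $\gamma$. Moving $\gamma$ by $\eta$ therefore changes $\mathcal L_t$ and $\sum_{s<t}H_s$ by at most $1$ each. Since $\beta_{t,j}\ge1/P$ and $a_{t,j}\le2P\beta_{t,j}$ by Lemma 1(c), every $\Omega_t$ contains the ball of radius $\eta$ around $\gamma^*$.

*Step 1: the confidence set.* For fixed $\gamma$, the product $\prod_{s<t}Y_s(\gamma)e^{H_s(\gamma)/2}$ is a nonnegative supermartingale. Apply Ville's inequality on an $\eta$-net of the ball of radius $2W$, which needs at most $e^{8d\Lambda}$ points. With probability at least $1-1/T$, for all $t$ and all $\gamma$ in that ball,
$$\sum_{s<t}H_s(\gamma)\le\mathcal L_t(\gamma)-\mathcal L_t(\gamma^*)+20d\Lambda .$$
On this event $\gamma^*\in\mathcal C_t$, and every $\gamma\in\mathcal C_t$ satisfies $\sum_{s<t}H_s(\gamma)\le40d\Lambda$.

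*Step 2: the posterior.* Let $Z_t=\int_{\Omega_t}\prod_{s<t}Y_s(\gamma)\,d\gamma$, with $\Omega_{T+1}=\Omega_T$. The sets $\Omega_t$ are nested, so $\int Y_t\,d\pi_t\ge Z_{t+1}/Z_t$. Restricting $Z_{T+1}$ to the $\eta$-ball around $\gamma^*$ gives
$$\prod_t\int Y_t\,d\pi_t\ge e^{-1-8d\Lambda}.$$
The variable $\prod_t\big(\int Y_t\,d\pi_t\big)\exp\big(\frac12\int H_t\,d\pi_t\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-1/T$,
$$\sum_t\int H_t\,d\pi_t\le20d\Lambda .\tag{4}$$
Let $\mathcal A$ be the intersection of the events of Steps 1 and 2.

*Step 3: the sums of $I_t$ and $V_t$.* Fix $\mathbf p$ and $\gamma$, and let $l_j=\log(q_j^\gamma/q_j)$. Then $z_{ij}^\top(\gamma-\gamma^*)=l_i-l_j$. Since $\min\{1,l^2\}\le7(1-e^{l/2})^2$ for every real $l$,
$$\sum_{i,j}q_iq_j\min\big\{1,(z_{ij}^\top(\gamma-\gamma^*))^2\big\}\le4\sum_jq_j\min\{1,l_j^2\}\le28H^2(q,q^\gamma).\tag{5}$$
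For each pair, $|z_{ij}^\top(\gamma-\gamma^*)|\ge|z_{ij}^\top(\gamma_t-\gamma^*)|$ on a halfspace containing $\gamma_t$. Hence $I_t\le28e\int H_t\,d\pi_t$.

The function $\log q_j^\gamma$ is concave in $\gamma$, so $q_j^\gamma\le\hat q_j(\mathbf p)$ on a halfspace containing $\gamma_t$. With the Cauchy–Schwarz inequality, this gives
$$V(\mathbf p)=\Big(\sum_j\big(q_j-\hat q_j(\mathbf p)\big)_+\Big)^2\le4\sum_j\Big(\sqrt{q_j}-\sqrt{\hat q_j(\mathbf p)}\Big)_+^2\le4e\int H^2(q,q^\gamma)\,d\pi_t .$$
The first bound of the lemma now follows from (4).

*Step 4: the sum of $J_t$.* Let $B=1200d\Lambda$, let $M_1$ be $1/(9W^2)$ times the identity, and let
$$M_{t+1}=M_t+\mathbb E_t\sum_{i,j}q_iq_j\,\frac{z_{ij}z_{ij}^\top}{\max\{1,\ B\,z_{ij}^\top M_t^{-1}z_{ij}\}} .$$
We claim that every $\gamma$ with $\|\gamma\|_2\le2W$ and $\sum_{s<t}H_s(\gamma)\le40d\Lambda$ satisfies $(\gamma-\gamma^*)^\top M_t(\gamma-\gamma^*)\le B$.

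We argue by induction on $t$. For $s<t$, the induction hypothesis gives $(z^\top(\gamma-\gamma^*))^2\le B\,z^\top M_s^{-1}z$ for all $z$. Each fraction in the definition of $M_t$ thus contributes at most $\min\{1,(z_{ij}^\top(\gamma-\gamma^*))^2\}$ to the quadratic form. By (5), the form is at most $1+28\cdot40d\Lambda\le B$, which proves the claim.

By Step 1, it follows that $w_t(z)^2\le4B\,z^\top M_t^{-1}z$, and so
$$J_t\le4B\operatorname{tr}\big(M_t^{-1}(M_{t+1}-M_t)\big).$$
This trace is at most $1$, hence at most $2\log(\det M_{t+1}/\det M_t)$. Finally, $\log(\det M_{T+1}/\det M_1)\le Cd\Lambda$. ∎

### B.3. Proofs of the main lemmas

We first record what a small width on the test interval implies. Let $j\notin D_k$ and $p\ge0$, and write $p=\hat v_j+s\hat\sigma_j$. Then $|s|\le|\hat u_j(p)|$, whatever the sign of $\hat a_j$. Since $z_j(p)$ is affine in $p$,
$$|u_j(p)-\hat u_j(p)|\le w(z_j(p))\le\delta_k\big(1+2|\hat u_j(p)|\big).\tag{6}$$
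For $j\in G$, comparing the two ends of the test interval gives $|\varepsilon_j|\le2\delta_2\le\delta$. Thus $\hat\sigma_j$ is within a factor $2$ of $\sigma_j$.

By (3) and the definition of $N$, every product offered in the myopic vector, the shock or the duel has estimated utility in $[-4\Lambda,4\Lambda]$. By (6), its utility error is at most $\delta$. For these three vectors, the true and estimated choice probabilities are therefore within a factor $2$ of each other, and the truncation in $I(\mathbf p)$ is inactive.

We write $F_N$ for the function $F$ of the true model restricted to $N$.

**Proof of Lemma 3.** We may assume that $N$ is not empty. For $j\in N$, let $e_j=u_j(\hat p_j)-\hat u_j(\hat p_j)$. Since $u_j(\hat R)=u_j(\hat p_j)+1+\varepsilon_j$,
$$\hat q_0\,\psi_j(\hat R)=\hat q_j\hat\sigma_j\,\frac{e^{e_j+\varepsilon_j}}{1+\varepsilon_j},\qquad F_N'(\hat R)\ge\frac1{2\hat q_0}.\tag{7}$$
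Lemma 1(b) gives $\hat q_0\hat R=\sum_{j\in N}\hat q_j\hat\sigma_j$. By Lemma 1(d),
$$\min\{|R_N-\hat R|,\underline\sigma\}\le4\hat q_0|F_N(\hat R)|\le C\sum_{j\in N}\hat q_j\hat\sigma_j\big(|e_j|+\varepsilon_j^2\big).\tag{8}$$
The right side is at most $C\delta\min\{\hat\sigma,\hat R\}$. Since $\hat\sigma\le2\chi\underline\sigma$, it is smaller than $\min\{\underline\sigma,\hat R/2\}$ for small $c_0$. This proves the first claim and gives $\hat R\le2R_N\le2P$.

Next, apply Lemma 1(a) to $N$. The argument of $h$ is $\varepsilon_j+\beta_j(\hat R-R_N)\in[-2,2]$, so
$$R_N-r(\hat{\mathbf p})\le C\hat\sigma Q+C(R_N-\hat R)^2/\underline\sigma .$$
We have $\sum_j\hat q_j\hat\sigma_j^2\le\hat\sigma\hat q_0\hat R$. By (8) and the Cauchy–Schwarz inequality,
$$(R_N-\hat R)^2\le C\hat\sigma\hat R\sum_{j\in N}\hat q_0\hat q_je_j^2+C\hat\sigma^2\delta^2Q .$$
The pairs $(0,j)$ show that the sum on the right is at most $CI(\hat{\mathbf p})$. We divide by $\underline\sigma\ge\hat\sigma/(2\chi)$ and use $\chi\delta^2\le1$. ∎

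**Proof of Lemma 4.** *First claim.* Since $\hat F_N'\ge1$,
$$0\le\hat R_G-\hat R\le\sum_{j\in G\setminus N}\hat\psi_j(\hat R_G)\le2PKe^{-3\Lambda}\le\frac1{2W}.$$
Hence $\hat u_j(\hat R)\le1-3\Lambda$ for $j\in G\setminus N$. By (6) and $R\ge R_N\ge\hat R-\underline\sigma$, these products have $u_j(R)\le-\Lambda$. Therefore
$$F_N(R)=\sum_{j\notin N}\psi_j(R)\le\bar\sigma\Big(\sum_{j\in D_2}e^{a_j}+Ke^{-\Lambda}\Big).$$
By (7) and Lemma 1(d), $F_N'(R_N)\ge c/\hat q_0$. If $\xi<1$, Lemma 1(d) gives
$$\min\{R-R_N,\underline\sigma\}\le C\bar\sigma\,(\xi+Ke^{-\Lambda}).$$
Both $R-R_N$ and $\underline\sigma$ are at most $P$, so $R-R_N$ is at most $P/\underline\sigma$ times this minimum. Since $\chi Ke^{-\Lambda}\le1/T$, the claim follows. It is trivial when $\xi=1$.

*Second claim.* In a regular period, every $j\in D_1$ has $\hat a_j<0$, because otherwise $e^{\hat u_j(\tau^1_j)}\ge1/e>1/4$. Its test interval is thus $[0,\hat\sigma_j]$, and
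$$\sum_{j\in D_1}e^{\hat a_j}\le e/4<1 .\tag{9}$$
For $j\in D_2$, either $\tau_j^2=0$, or the widths at $0$ and at $\tau_j^2$ are both at most $\delta_2$. In both cases, $a_j-2\le u_j(\tau_j^2)\le a_j$.

Let $q_D$ be the true probability of buying from $D_2$ at $\mathbf p^+$. The total weight of $N\cup\{0\}$ is within a factor $2$ of $1/\hat q_0$, so $c\,\xi\le q_D\le C\xi$. The claim follows from $r(\mathbf p^+)\ge(1-q_D)\,r(\hat{\mathbf p})$.

*Third claim.* Let $A=\{0\}\cup(N\setminus D_1)$. By (9), the estimated probability of $A$ at $\mathbf p^+$ is at least $1/2$. By (6), every $i\in A$ has $w(z_i)\le\delta_1(1+8\Lambda)\le\delta_2/2$. Hence $w(z_{ij})\ge\delta_2/2$ for $i\in A$ and $j\in D_2$.

Either $V(\mathbf p^+)\ge0.01$, or $A$ has true probability at least $0.4$, in which case $J(\mathbf p^+)\ge0.1\,q_D\delta_2^2$. Since $\mathbf p^+$ is posted with probability $1/4$, the claim follows. ∎

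**Proof of Lemma 5.** We may assume that $N$ is not empty.

*Cost.* In the shock, all prices exceed $\hat R$. The revenue is therefore at least $\hat R-C\hat q_0\hat R\ge\hat R-C\hat\sigma$.

The revenue of the duel is at least $\min\{\hat v_{j_1},\hat v'\}-(\Lambda+1)\hat\sigma$. With two products, this holds because $q_0\le2e^{-\Lambda}$, $\hat v_j\le4P$ and $8Pe^{-\Lambda}\le\hat\sigma$. With one product, the bound is nonpositive. Moreover, $\hat v_{j_1}\ge\hat R-3\Lambda\hat\sigma$ because $j_1\in N$.

Revenues are nonnegative, so both experiments satisfy $\hat R-r(\mathbf p)\le C\hat g$. Lemma 3 gives $R_N-\hat R\le C\hat g$.

*Information.* Switching $s_j$ changes the utility error of product $j$ by $\varepsilon_j$ and leaves the other errors unchanged. If the price of $j$ is randomized, then for every $i\ne j$ the expectation of $(z_{ij}^\top(\gamma_t-\gamma^*))^2$ is at least $\varepsilon_j^2/4$.

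In the shock, all true probabilities are at least $c\hat q_j$. The expected value of $I$ is thus at least $c\sum_{j\in N}\hat q_j(1-\hat q_j)\varepsilon_j^2$.

In the duel, product $j_1$ has probability at least $c\min\{1,e^{\hat a_{j_1}}\}\ge c\hat q_{j_1}$. Its opponent, which is $j_2$ or $0$, has probability at least $c$. The expected value of $I$ is thus at least $c\,\hat q_{j_1}\varepsilon_{j_1}^2$.

Since $\hat q_j\le1/2$ for all products $j\ne j_1$, we obtain $I_t\ge c\,\nu_tQ$.

*Comparison with $\Gamma_t$.* If $\xi=1$, then $\hat\Gamma_t\le\hat\sigma\hat R\le4P^2\xi$. Suppose now that $\xi<1$. Some option $i\ne j_1$ has $v_i\ge\max_jv_j-\Delta$.

- If $i=0$, then $v_i\le\hat v'$.
- If $i\in G$, then $u_i(\hat v_i)\le1$, so $v_i\le\hat v'+\bar\sigma$.
- If $i\in D_2$, then $e^{a_i}\le1/\hat q_0\le e^\Lambda$, so $v_i\le\Lambda\bar\sigma$.

Lemmas 1(c) and 3 give $\hat R\le\max_jv_j+C\Lambda\bar\sigma$. Hence $\hat R-\hat v'\le\Delta+C\Lambda\bar\sigma$. Together with $\hat R\le2R$ and $\hat\sigma\le2\bar\sigma$, this gives $\hat\Gamma_t\le C\Lambda\Gamma_t$. ∎

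## Appendix C. Lower bounds technical proofs

### C.1. Proof of Theorem 2 and Corollary 1

Let $b_0=0$ and $b_j=\max\{u_j(p_j^*),-\Lambda\}$, and let $\tilde q$ be the probability vector proportional to $(e^{b_j})_{j\ge0}$. We have $1/q_0^*\le1+R/\underline\sigma\le W$. Hence
$$|b_j|\le\Lambda,\qquad\tilde q_j\ge e^{-2\Lambda},\qquad H^2(\tilde q,q^*)\le2Ke^{-\Lambda}\le1/T .$$
For $0<\varepsilon\le1/(4\Lambda)$, define the perturbed model
$$u_j'(p)=(1-\varepsilon)u_j(p)+\varepsilon b_j .$$
In this subsection, primes denote quantities of the perturbed model. Let $\ell(\mathbf p)=R-r(\mathbf p)$ and $\ell'(\mathbf p)=R'-r'(\mathbf p)$, and set
$$g=\frac{\Delta+\bar\sigma}{\chi\Lambda},\qquad\mu=\frac{\min\{R,\bar\sigma\}}{\chi}.$$

**Lemma 6.** *Every price vector satisfies*
$$\mathrm{KL}\big(q(\mathbf p)\,\|\,q'(\mathbf p)\big)\le C\varepsilon^2\Lambda^2\Big(\frac{\ell(\mathbf p)}g+\frac1T\Big),\qquad\ell(\mathbf p)+\ell'(\mathbf p)\ge c\,\varepsilon^2\mu .$$
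*In the setting of part 3 of Theorem 2, the first inequality also holds with $g=R/(\chi\Lambda)$ for all allowed price vectors.*

*Proof.* *Step 1: information.* Let $l_j=\log(q_j/\tilde q_j)\le2\L$ for each offered option. We have $q_j'=q_je^{-\varepsilon l_j}/Z$, where $Z=\sum_jq_j^{1-\varepsilon}\tilde q_j^{\,\varepsilon}\le1$ by Hölder's inequality. Hence $q_j'\ge q_j/2$. Using $\log Z\le Z-1$,
$$\mathrm{KL}(q\|q')\le\sum_jq_j\,h(-\varepsilon l_j).$$
For $0\le l\le2\Lambda$, we have $h(-\varepsilon l)\le\varepsilon^2l^2/2\le C\varepsilon^2\Lambda^2(1-e^{-l/2})^2$. For $l<0$, comparing power series gives $h(-\varepsilon l)\le4\varepsilon^2h(-l/2)\le4\varepsilon^2(1-e^{-l/2})^2$. Therefore
$$\mathrm{KL}(q\|q')\le C\varepsilon^2\Lambda^2H^2(q,\tilde q)\le C\varepsilon^2\Lambda^2\big(H^2(q,q^*)+1/T\big).$$

*Step 2: growth of the revenue.* We show that $H^2(q,q^*)\le C(\ell/g+1/T)$. If $\Delta<4\Lambda\bar\sigma$, this follows from Lemma 1(e).

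Otherwise, let product $1$ have the highest valuation. Lemma 1(c) gives $R\ge v_1-\Lambda\bar\sigma\ge3\Delta/4$. Consider a product $j\ge2$.

- If $p_j\ge R-\Delta/2$, then $p_j-v_j\ge\Lambda\bar\sigma$, so $q_j\le e^{-\Lambda}$. In particular, $q_j^*\le e^{-\Lambda}$.
- If $p_j<R-\Delta/2$, then $\sigma_jh(\beta_j(p_j-p_j^*))\ge R-p_j\ge\Delta/2$.

By Lemma 1(a),
$$\sum_{j\ge2}\big(\sqrt{q_j}-\sqrt{q_j^*}\big)^2\le\frac{2\ell}{\Delta}+\frac1T .\tag{10}$$
By Lemma 1(b), $q_0^*\le\bar\sigma/R$. Lemma 1(e) then gives $(\sqrt{q_0}-\sqrt{q_0^*})^2\le\chi\ell/R$. These bounds on $q^*$ also give $q_1^*\ge1/2$, so
$$\big(\sqrt{q_1}-\sqrt{q_1^*}\big)^2\le8\big(\sqrt{1-q_1}-\sqrt{1-q_1^*}\big)^2\le8\sum_{j\ne1}\big(\sqrt{q_j}-\sqrt{q_j^*}\big)^2 .$$
Adding the three bounds proves the claim. For the prices allowed in part 3, the term $2\ell/\Delta$ is absent from (10), so we may take $g=R/(\chi\Lambda)$.

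*Step 3: separation.* Since $u_j'(p_j^*)\ge u_j(p_j^*)$, identity (2) gives $R'\ge R$. The perturbed optimal price of product $j$ therefore exceeds $p_j^*$ by at least $\varepsilon\sigma_j$. Any price $p_j$ is at distance at least $\varepsilon\sigma_j/2$ from one of the two.

We apply Lemma 1(a) to both models, using $h(x)\ge c\min\{x^2,1\}$ and $q_j'\ge q_j/2$. This gives
$$\ell+\ell'\ge c\,\varepsilon^2\underline\sigma\,(1-q_0).$$
If $1-q_0<(1-q_0^*)/4$, Lemma 1(e) gives instead $\ell\ge\underline\sigma(1-q_0^*)/4$. In both cases, $\ell+\ell'\ge c\,\varepsilon^2\underline\sigma(1-q_0^*)$. By Lemma 1(b), this is at least $c\,\varepsilon^2\mu$. ∎

*Proof of Theorem 2.* Let $n=\lfloor d/2\rfloor-1$ and $m=\lfloor T/n\rfloor$. For either value of $g$, choose $\varepsilon$ by
$$\varepsilon^4=\frac{g}{\Lambda^2\mu\,m}.$$
Since $\Delta\le2R$, the condition on $T$ gives $\varepsilon\Lambda\le1/4$ and $n\varepsilon^2\le1$.

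Split the horizon into $n$ segments of $m$ periods. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. In segment $i$, product $j$ has the feature vector
$$\frac2W\Big(a_j\mathbf e_1+\beta_j\mathbf e_2+(b_j-a_j)\,\mathbf e_{2i+1}-\beta_j\,\mathbf e_{2i+2}\Big).$$
In leftover periods we drop the last two terms. For $\omega\in\{0,1\}^n$, let
$$\theta^*=\frac W2\Big(\mathbf e_1+\varepsilon\sum_i\omega_i\mathbf e_{2i+1}\Big),\qquad\alpha^*=\frac W2\Big(\mathbf e_2+\varepsilon\sum_i\omega_i\mathbf e_{2i+2}\Big).$$
Segment $i$ follows the original model if $\omega_i=0$ and the perturbed model if $\omega_i=1$. The family consists of these instances for both values of $g$. Assumption 1 holds because $|b_j-a_j|\le\max\{|a_j|,\beta_jp_j^*\}$.

The perturbation multiplies all sensitivities by $1-\varepsilon$ and moves each valuation by at most $\bar\sigma$. Since $u_j'(R)\le b_j+1$,
$$R'\le\sum_j\psi_j'(R)\le2\big(R+\bar\sigma Ke^{-\Lambda}\big)\le4R .$$
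This proves Assumption 2 and part 1.

Now fix $i$ and all coordinates of $\omega$ except $\omega_i$. For $\omega_i=k$, let $\mathbb P_k$ be the law of the history and let $\rho_k$ be the expected regret in segment $i$. By Lemma 6 and the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\varepsilon^2\Lambda^2(\rho_0/g+1).$$
Either $\rho_0\ge g/(\varepsilon\Lambda)^2$, or this divergence is at most $C$. In the second case, we use the inequality $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Tsybakov 2009, Lemma 2.6). With Lemma 6, it gives $\rho_0+\rho_1\ge c\,m\varepsilon^2\mu$.

In both cases, $\rho_0+\rho_1\ge c\sqrt{mg\mu}/\Lambda$. Averaging over $\omega$ and summing over $i$ gives a regret of at least $c\sqrt{dTg\mu}/\Lambda$.

Finally, $(\Delta+\bar\sigma)\min\{R,\bar\sigma\}\ge\Gamma$, so $g\mu\ge\Gamma/(\chi^2\Lambda)$. This proves part 2. In part 3 we have $R\ge\bar\sigma$, so $g\mu=R\bar\sigma/(\chi^2\Lambda)$. ∎

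*Proof of Corollary 1.* We have $\bar\sigma_t\le1/L$ and $\Delta_t\le W/L$, so $\Gamma_t\le(W+1)/L^2$. The upper bound follows from Theorem 1 with $\chi=W/L$.

For the lower bound, take a single product with $a=W/8$ and $\beta=2L$. Then $v/2\le R\le v+\sigma$, so $\Gamma=\sigma R\ge W/(64L^2)$. The hypotheses of Theorem 2 hold with $\chi=1$, and all sensitivities in the resulting family are at least $L$. ∎

### C.2. Proof of Theorem 3

Suppose that $B\le c_1d^2/\log^3d$ for a small absolute constant $c_1$. Terms $o(1)$ refer to $d\to\infty$.

**Construction.** Let $n=d-1$ and $b=4\log T$. Let $\zeta\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ coordinates. Set
$$\theta^*=4\,(b+T^2,\ T^2\zeta),\qquad\alpha^*=4T^2\,(1,\ \zeta).$$
The features have the form $x=(1,f)/4$ with $\|f\|_2\le3$. The utility is then
$$u(p)=b-T^2(1+f^\top\zeta)(p-1).$$

Split the horizon into $d^2$ blocks of $d^6$ periods. The same vector $f_i$ is used throughout block $i$. At the start of the block, let $m_i$ be the posterior mean of $\zeta$ given the history, and let $\zeta_i$ be a fresh draw from this posterior. If $\|m_i\|_2\le1/4$ and $\|\zeta_i\|_2\in[0.9,1.1]$, we call the block *active* and set
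$$f_i=-\Big(1-\frac b{T^2}\Big)\frac{\zeta_i-m_i}{(\zeta_i-m_i)^\top\zeta_i}.$$
The denominator is at least $1/2$, so $\|f_i\|_2\le3$. Otherwise we set $f_i=0$.

We call this *process $0$*. *Process $i$* is the same up to block $i$. In block $i$ it uses $\zeta$ in place of $\zeta_i$, and afterwards it uses $f=0$. The history before block $i$, together with $f_i$, has the same law in process $0$ and in process $i$.

In process $0$, the features and prices are conditionally independent of $\zeta$ given the past. The posterior is therefore the Gaussian prior times a log-concave likelihood, and it is $n$-strongly log-concave. By Gaussian concentration for such measures (Ledoux 2001),
$$\mathbb P\big(|(\zeta_i-m_i)^\top\zeta|>x\ \big|\ \zeta,\text{ history}\big)\le2\exp\big(-nx^2/(2\|\zeta\|_2^2)\big).$$
Let $s_0=C\sqrt{\log d/d}$ with $C$ large. With probability at least $1-T^{-2}$, we have $\|\zeta\|_2\le2$ and $|f_i^\top\zeta|\le s_0$ in every block built from a posterior draw.

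On this event, all the processes satisfy Assumptions 1 and 2. An adversary can follow a process and switch to $f=0$ just before any violation. Conditioning on $\|\zeta\|_2\le2$ and making this switch change the expectation of any quantity bounded by $CT$ by $o(1)$. We may therefore apply the assumed regret bound to these processes, up to such terms.

**Process $0$ loses few sales.** When $|f^\top\zeta|\le s_0$, we have
$$\Gamma_t\le6/T^2,\qquad R_t\ge r(1)\ge1-e^{-b},\qquad r(p)\le1-q_0(p)+2b/T^2 .$$
The regret in such a period is thus at least $q_0(p_t)-1/T$. Let $X$ be the number of periods without a sale. The assumed bound gives
$$\mathbb E X\le B+3\quad\text{in process }0.\tag{11}$$

**Process $0$ reveals little.** Let $s=f^\top\zeta$ and $y=T^2(p-1)$, and let $q^{(s)}$ be the choice distribution at utility $b-(1+s)y$. The divergence $\mathrm{KL}(q^{(s)}\|q^{(0)})$ is at most $s^2y^2/2$ times the largest slope of the logistic function between the two utilities.

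Suppose that $|s|\le s_0$. If $0\le y\le3b$, the two utilities differ by at most $3$, and this slope is at most $Cq_0^{(s)}$. Otherwise it is at most $e^{-b-|y|/5}$. Hence
$$\mathrm{KL}\big(q^{(s)}\|q^{(0)}\big)\le Cb^2s_0^2\,q_0^{(s)}+Ce^{-b}.$$

The information that one choice gives about $\zeta$ is at most its expected divergence from any reference distribution that does not depend on $\zeta$. We take $q^{(0)}$ mixed with the uniform distribution with weight $1/T$. This increases the divergence by at most $2/T$, and it caps the divergence at $\log(2T)$ on the exceptional event. By the chain rule and (11), the mutual information $\mathcal I$ between $\zeta$ and the whole history satisfies
$$\mathcal I\le C(B+3)\frac{\log^3d}{d}+C .$$

A distribution with mean $m$ has divergence at least $n\|m\|_2^2/2$ from the prior. Hence $\mathbb E\|m_i\|_2^2\le2\mathcal I/n\le Cc_1+o(1)$. Also, $\zeta_i$ has the same marginal law as $\zeta$. For small $c_1$, each block is therefore active with probability at least $0.9$.

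**Almost every active block must lose a sale.** Let $E_i$ be the event that block $i$ is active and that the policy, if it saw only sales during this block, would post a price above $5/4$ in it. This event depends only on the earlier history, on $f_i$ and on the policy's randomization. It has the same probability in processes $0$ and $i$.

In process $i$, an active block $i$ has utility $u(p)=b(2-p)$. Its optimal revenue is at least $1.45$ per period, and a price of at most $5/4$ leads to a sale with probability at least $1-T^{-3}$. Moreover, $\sum_t\Gamma_t\le d^6$ in this process, so the assumed regret bound is at most $2d^{4.5}$. It follows that
$$0.2\,d^6\Big(\mathbb P(\text{block }i\text{ is active and }E_i\text{ fails})-o(1)\Big)\le2d^{4.5}.$$
Hence $\mathbb P(E_i)\ge0.9-o(1)$.

In process $0$, a price above $5/4$ has utility at most $b-T^2/8$ outside the exceptional event. On $E_i$, either a sale is lost earlier in block $i$, or such a price is posted. Each block therefore loses a sale with probability at least $0.8$, and $\mathbb EX\ge0.8\,d^2$. This contradicts (11) for large $d$. ∎
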